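\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}

\begin{document}
\title{On Power Residue Matrices\\ without the Paley Graph Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-th power residues modulo a prime $p$ define a partial Fourier matrix with $M\approx p/k$ rows. Satake and Gu proved that it breaks the square-root bottleneck when $k$ is a small power of $p$, assuming the Paley graph conjecture for all $k-1$ non-trivial characters of order dividing $k$. We ask whether these characters can fail together, and show that they cannot, even on sets of size $\sqrt p/k$. This has two unconditional consequences. The matrix has the restricted isometry property at a sparsity that exceeds the known level by a power of $p$. Moreover, every signal of sparsity $M^{\gamma}$, for some $\gamma>1/2$, is measured almost isometrically by almost every coset of the $k$-th powers.
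\end{abstract}

\section{Introduction}
A standard sufficient condition for the recovery of sparse signals is that the measurement matrix nearly preserves their lengths.

\begin{definition}[Restricted isometry property, RIP]
A complex $M\times N$ matrix $\Phi$ has the {\it $(K,\delta)$-RIP} if
\begin{equation}\label{eq-rip}
\bigl|\,\|\Phi\x\|^2-\|\x\|^2\bigr|\le\delta\|\x\|^2
\end{equation}
whenever $\x\in\C^N$ has at most $K$ non-zero entries. Here $\|\cdot\|$ is the $\ell_2$ norm.
\end{definition}

If the columns are unit vectors whose inner products have modulus at most $\mu$, Gershgorin's theorem gives $\delta\le(K-1)\mu$. For $N\ge2M$ this stops at $K=O(\sqrt M)$, the {\it square-root bottleneck}. Bourgain, Dilworth, Ford, Konyagin and Kutzarova~\cite{BDFKK} first passed it with an explicit matrix, and K\"ummerle and Mixon~\cite{KM} recently reached $K=M^{2/3-o(1)}$.

Satake and Gu~\cite{SG} studied a simpler candidate. Let $k\mid p-1$ and let $H$ be the group of non-zero $k$-th powers in $\F_p$. Their matrix $\Phi_p^{(k)}$ consists of the $M=(p+k-1)/k$ rows of the Fourier matrix indexed by $H\cup\{0\}$, suitably scaled. They expand its Gram matrix into the $k-1$ sums
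\begin{equation}\label{eq-sum}
\sum_{s\in S,\,t\in T}\chi(s-t)\qquad(\chi^k=1,\ \chi\ne1).
\end{equation}
The generalized Paley graph conjecture predicts a power saving in each sum. From this they deduce the RIP with $K=M^\gamma$, $\gamma>1/2$, when $k$ is a small power of $p$.

Without the conjecture, the best guarantee we know in this range comes from the Gauss sum bound $\mu\le(k-1)/\sqrt p$. It gives $K\asymp\sqrt p/k$. (The sharper bounds of~\cite{HK} start at $k>p^{1/3}$.) To rule out that this is the truth, one must prevent the sums (\ref{eq-sum}) from all being large at once. This suggests two questions that have no counterpart for the Paley matrix, where $k=2$.

\begin{problem}\label{prob}
Can all $k-1$ characters violate the conjecture on one pair of sets of size $\sqrt p/k$? The cosets $cH$ give $k$ matrices $\Phi_c$, which differ from $\Phi_p^{(k)}$ only in the order of the columns. Can one signal, just beyond the bottleneck, violate (\ref{eq-rip}) for most of them?
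\end{problem}

Both answers are negative. The first is given in Remark~\ref{rmk-char}. The second is part of our main theorem, which assumes no conjecture.

\begin{theorem}\label{thm-main}
There are absolute constants $\varepsilon_0,\eta>0$ with the following property. Let $0<\varepsilon_1<\varepsilon_0$, let $p$ be a prime that is large in terms of $\varepsilon_1$, and let $k\mid p-1$ satisfy $p^{\varepsilon_1}<k\le p^{\varepsilon_0}$.
\begin{enumerate}
\item[$1)$] The matrix $\Phi_p^{(k)}$ has the $(p^{1/2}k^{-1+\eta},\,k^{-\eta})$-RIP.
\item[$2)$] If $\x$ has at most $M^{1/2}k^\eta$ non-zero entries, then all but at most $k^{1-\eta}$ of the matrices $\Phi_c$ satisfy $(\ref{eq-rip})$ for this $\x$, with $\delta=k^{-\eta}$.
\item[$3)$] If $S\subset\F_p$ and $1\le|S|\le M^{1/2}k^\eta$, then all but at most $k^{1-\eta}$ of the $\Phi_c$ satisfy $(\ref{eq-rip})$, with $\delta=k^{-\eta}$, simultaneously for
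\begin{itemize}
\item all $\x$ supported on $S$ with $\|\x\|_\infty\le k^\eta|S|^{-1/2}\|\x\|$, and
\item all $\x$ supported on a subset $S_c\subset S$ with $|S_c|\ge(1-k^{-\eta})|S|$.
\end{itemize}
\end{enumerate}
\end{theorem}

Here $M^{1/2}k^\eta\ge M^{1/2+\eta\varepsilon_1}$. A positive proportion of primes admit such a $k$~\cite[Theorem 7]{Fo}. When $H$ is small, part 2) typically holds at nearly linear sparsity. We write $\E_c$ for the average over the $k$ cosets.

\begin{theorem}\label{thm-small}
Let $t\ge2$ be an integer and $m>2t$ a prime. For all but $O_t(m^{2t+1})$ primes $p\equiv1\pmod m$, the matrices $\Phi_c$ with $k=(p-1)/m$ satisfy
\[
\E_c\bigl(\|\Phi_c\x\|^2-\|\x\|^2\bigr)^2\le\frac{8tK^{1+1/t}}{M-1}\,\|\x\|^4
\]
for every $K$ and every $\x$ with at most $K$ non-zero entries.
\end{theorem}

Table~\ref{tab} compares these results with earlier ones. We do not remove the conjecture from the theorem of~\cite{SG} in full: part 1) is uniform in $\x$ but stays below $\sqrt M$, and in parts 2) and 3) the bad cosets may depend on the signal or its support. The constant $\eta$ is very small.

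\begin{table}[htbp]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
Ref. & $K$ & Guarantee & Comments\\ \hline
Gershgorin & $\asymp\sqrt p/k$ & RIP & unconditional\\ \hline
\cite{SG} & $M^\gamma$, $\gamma>\frac12$ & RIP & conditional\\ \hline\hline
Theorem~\ref{thm-main} & $\sqrt p/k^{1-\eta}$ & RIP & unconditional\\ \hline
Theorem~\ref{thm-main} & $M^\gamma$, $\gamma>\frac12$ & each $\x$, most cosets & unconditional\\ \hline
Theorem~\ref{thm-small} & $M^{1-\varepsilon}$ & each $\x$, most cosets & small $H$, most $p$\\ \hline
\end{tabular}
\caption{Sparsity levels for power residue matrices modulo a prime.}\label{tab}
\end{table}

The main step is Theorem~\ref{thm-main1}, which shows that the differences of two sets of size $\sqrt p/k$ cannot concentrate on a coset of $H$. Karatsuba's method~\cite{Kar} gives such statements for sets larger than $\sqrt p$, and the Stepanov-type bounds of Shkredov and Vyugin~\cite{SV} for sets larger than $\sqrt{p/k}$. If {\it every} difference lies in one coset, more is known: Cochrane~\cite{Co}, improving on Hanson and Petridis~\cite{HP}, showed that one of the sets has size $O(|H|^{2/5})$. Theorem~\ref{thm-main} requires us to exclude even a polynomially small proportion of the differences.

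Our proof turns a concentrated pair of sets into a large character sum on many configurations of points of the projective line. Modulo M\"obius maps, there are too many of these configurations. Spreading a sum by a group action and then taking a high moment goes back to Burgess, and Shkredov~\cite{Sh} used collinear triples to study sumsets in smaller subgroups. Our moment bound stratifies a family of sums by size, in the spirit of~\cite{Xu}. Parts 2) and 3) are related to the statistical isometry property of~\cite{CHJ}, which moves the support by a uniformly random permutation. We use only $k$ dilations.

Section~\ref{sec-pre} collects the known results that we use, Section~\ref{sec-con} defines the matrices, and Section~\ref{sec-pf} contains the proofs.

\section{Preliminaries}\label{sec-pre}

\subsection{Characters and Gauss sums}
Put $\psi(x):=\exp(2\pi\sqrt{-1}\,x/p)$. All multiplicative characters below satisfy $\chi^k=1$ and $\chi(0)=0$, so they are functions on the cosets $C$ of $H$. Let $\mathcal G_k(a):=\sum_{x\in\F_p}\psi(ax^k)$. For $a\neq0$,
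\begin{equation}\label{eq-gauss}
\mathcal G_k(a)=\sum_{\chi\ne1}\overline\chi(a)G(\chi),\qquad|G(\chi)|=\sqrt p .
\end{equation}
Weil's bound gives $|\sum_x\prod_{i=1}^r\chi_i(x-b_i)|\le r\sqrt p$ if the $\chi_i$ are non-trivial and some $b_i$ occurs only once. See~\cite[Chapter 5]{LN} for both facts.

\subsection{Incidence theorems}
\begin{theorem}[Stevens and de Zeeuw {\cite[Theorem 4]{SZ}}]\label{thm-sz}
Let $A,B\subset\F_p$ have size at most $Q\le\sqrt p$, and let $Q\le n\le Q^{5/2}$. Then $n$ lines have $O(Q^{5/4}n^{3/4}+n)$ incidences with $A\times B$.
\end{theorem}

\begin{theorem}[Bourgain~\cite{Bo}]\label{thm-bo}
For each $\varepsilon>0$ there is $\tau>0$ such that the following holds. Let $A\subset\F_p$ be sufficiently large, with $|A|<p^{1-\varepsilon}$. Let $\Gamma\subset\mathrm{SL}_2(\F_p)$ have more than $|A|^{1/2}$ elements, and fewer than $|\Gamma|^{1-\varepsilon}$ in each coset of each proper subgroup. Then $\sum_{\gamma\in\Gamma}|A\cap\gamma^{-1}A|<|A|^{1-\tau}|\Gamma|$, where $\Gamma$ acts by M\"obius maps.
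\end{theorem}

We also use a consequence of Dickson's classification. A proper subgroup of $\mathrm{SL}_2(\F_p)$ of order greater than $120$ has a subgroup of index at most $2$ that fixes a point of $\PP^1(\F_{p^2})$.

\subsection{Character sums on hyperplane complements}
Let $X$ be the complement in affine space of finitely many hyperplanes defined over $\mathbb Z$. Let $u=(u_1,\dots,u_m)$ list some of their equations. For $z\in(\C^*)^m$, let $\cL_z$ be the pullback by $u$ of the rank one local system on $(\C^*)^m$ with monodromies $z_1,\dots,z_m$. Put
\[
V^i:=\{z: H^i_c(X(\C),\cL_z)\neq0\}.
\]

\begin{proposition}\label{prop-jump}
Each $V^i$ is a finite union of translates of subtori. If $p$ is large in terms of $X$, the group of characters with $\chi^k=1$ can be identified with the group of $k$-th roots of unity in $\C$ so that
\[
\Bigl|\sum_{w\in X(\F_p)}\prod_{j=1}^m\chi_j(u_j(w))\Bigr|\ll_X\sum_{i:\ (\chi_1,\dots,\chi_m)\in V^i}p^{i/2}.
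\]
\end{proposition}
\begin{proof}
The first assertion is the theorem of Budur and Wang~\cite{BW}, with Poincar\'e duality. For the second, $X$ has a normal crossings compactification over $\mathbb Z[1/N_0]$, where $N_0$ depends only on $X$. Kummer sheaves are tame, so for $p\nmid N_0$ their compactly supported Betti numbers in characteristic $p$ equal those over $\C$~\cite[Section 4.7]{Ka}. These numbers are $O_X(1)$, since $X(\C)$ is smooth and homotopy equivalent to a finite complex. Now apply the trace formula and Deligne's bound on weights~\cite{De}.
\end{proof}

\begin{proposition}\label{prop-gv}
Let $f:Y\to T$ be a morphism from a complex variety to an algebraic torus, and $\mathcal F$ a constructible sheaf on $Y$. For a general rank one local system $\cL$ on $T$, we have $H_c^i(Y,\mathcal F\otimes f^*\cL)=0$ for all $i>\dim(Y\times_TY)$.
\end{proposition}
\begin{proof}
Put $e=\dim(Y\times_TY)$. The sheaf $R^qf_!\mathcal F$ is supported where the fibres have dimension at least $q/2$, which is a set of dimension at most $e-q$. Thus $Rf_!\mathcal F$ lies in perverse degrees at most $e$. By the generic vanishing theorem~\cite{GL,LMW}, a general twist of a perverse sheaf on $T$ has compactly supported cohomology only in degree $0$.
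\end{proof}

\section{Construction of matrices}\label{sec-con}
\begin{definition}
For $c\in\F_p^*$, the matrix $\Phi_c$ has rows indexed by $\xi\in cH\cup\{0\}$ and columns $\phi_a$ indexed by $a\in\F_p$. Its entries are $1/\sqrt p$ for $\xi=0$ and $\sqrt{k/p}\,\psi(\xi a)$ otherwise. We put $\Phi_p^{(k)}:=\Phi_1$.
\end{definition}

Define $g(a):=\mathcal G_k(a)/\sqrt{kp}$ for $a\ne0$, and $g(0):=0$. The function $g$ is constant on each coset of $H$. As in~\cite{SG}, we have $\langle\phi_a,\phi_b\rangle=\mathcal G_k(c(a-b))/p$. Hence
\begin{equation}\label{eq-gram}
\|\Phi_c\x\|^2-\|\x\|^2=\sqrt{k/p}\,\sum_{a,b}g(c(a-b))\,x_a\overline{x_b}.
\end{equation}
By (\ref{eq-gauss}) and orthogonality, any complex numbers $q_C$ satisfy
\begin{equation}\label{eq-bessel}
\E_c\Bigl|\sum_Cq_C\,g(cC)\Bigr|^2=\frac1k\sum_{\chi\ne1}\Bigl|\sum_Cq_C\overline\chi(C)\Bigr|^2\le\sum_C|q_C|^2 .
\end{equation}
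In particular $\sum_C|g(C)|^2\le k$. Combining (\ref{eq-gram}) and (\ref{eq-bessel}) gives
\begin{equation}\label{eq-var}
\E_c\bigl(\|\Phi_c\x\|^2-\|\x\|^2\bigr)^2\le\frac kp\sum_C|q_C(\x)|^2,\qquad q_C(\x):=\sum_{a-b\in C}x_a\overline{x_b}.
\end{equation}

\begin{remark}
Part 1) of Theorem~\ref{thm-main} fails over $\F_{\ell^2}$ when $k\mid\ell+1$. There the columns indexed by the elements of trace zero have all their mutual inner products equal to $(k-1)/\ell$, so Gershgorin's bound is attained. In our proof the primality of $p$ enters through Lemma~\ref{lem-mob}.
\end{remark}

\section{Proof of theorems}\label{sec-pf}
For non-empty $B\subset\F_p$ and $x\in\F_p$, put
\[
\theta_B(x,C):=\frac{|\{b\in B:x-b\in C\}|}{|B|},\qquad\theta_B(x):=\max_C\theta_B(x,C).
\]
Note that $\sum_C\theta_B(x,C)^2\le\theta_B(x)$. We derive Theorem~\ref{thm-main} from the following.

\begin{theorem}\label{thm-main1}
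There are absolute constants $0<\varepsilon_0,\kappa<1/100$ such that the following holds for $p$ and $k$ as in Theorem~$\ref{thm-main}$. If $p^{1/2}k^{-3}\le|B|\le p^{1/2}$, then
\[
|\{x\in\F_p:\theta_B(x)\ge k^{-\kappa}\}|\le p^{1/2}k^{-1-\kappa}.
\]
\end{theorem}

\begin{remark}\label{rmk-char}
Let $\sqrt p/k\le|S|,|T|\le\sqrt p$, and let $e_C$ count the pairs in $S\times T$ whose difference lies in $C$. Theorem~\ref{thm-main1} with $B=T$ gives
\begin{equation}\label{eq-edges}
e_C\le2k^{-\kappa}|S||T|.
\end{equation}
The squared moduli of the sums (\ref{eq-sum}) add up to at most $k\sum_Ce_C^2\le2k^{1-\kappa}|S|^2|T|^2$. So all but at most $2k^{1-\kappa/2}$ of these sums are bounded by $k^{-\kappa/4}|S||T|$. This answers the first question of Problem~\ref{prob}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take $\eta=\kappa/20$.

{\it Part 1).} Let $K=p^{1/2}k^{-1+\eta}$. By (\ref{eq-gram}) it suffices to bound the operator norm of the Hermitian matrix $\sqrt{k/p}\,(g(a-b))_{a,b\in S}$ when $|S|=\lfloor K\rfloor$. Let $E:=\{a\in S:\theta_S(a)\ge k^{-\kappa}\}$. For $a\in S\setminus E$, the Cauchy--Schwarz inequality gives
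\[
\sqrt{k/p}\sum_{b\in S}|g(a-b)|\le\sqrt{k/p}\,K\,\theta_S(a)^{1/2}\sqrt k\le k^{\eta-\kappa/2}.
\]
This bounds the norm of the principal submatrix on $S\setminus E$. There are at most $2|E|K$ other entries, each of modulus at most $k/\sqrt p$. By Theorem~\ref{thm-main1} their Frobenius norm is at most $\sqrt2\,k^{(\eta-\kappa)/2}$. The two bounds add up to less than $k^{-\eta}$.

Part 1) applies to every $\Phi_c$. In parts 2) and 3) we may therefore assume that the support $S$ has $|S|\ge\sqrt p/k$. We also have $|S|\le\sqrt p$ and $(k/p)|S|^2\le2k^{2\eta}$.

{\it Part 2).} Let $\|\x\|=1$. Then $\sum_C|q_C(\x)|\le|S|$. By Cauchy--Schwarz and (\ref{eq-edges}), $|q_C(\x)|\le\sqrt2\,k^{-\kappa/2}|S|$. So the right side of (\ref{eq-var}) is at most $3k^{-8\eta}$, and Markov's inequality gives the claim.

{\it Part 3).} For each coset $c$, choose a vector $z^{(c)}\in\C^S$ that maximizes
\[
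T_c:=\sum_{b\in S}\Bigl|\sum_{a\in S}g(c(a-b))z^{(c)}_a\Bigr|^2\quad\text{subject to }\|z^{(c)}\|_\infty\le1.
\]
Expand the square with indices $a,a'$, and group the $b$ according to the coset $D$ of $a'-b$. With $B=S\cap(a'-D)$, and omitting empty $B$, we get
\[
\E_cT_c=\sum_{a',D}|B|\sum_{a}\E_c\Bigl[z_a^{(c)}\,\overline{z_{a'}^{(c)}g(cD)}\sum_C\theta_B(a,C)g(cC)\Bigr].
\]
By Cauchy--Schwarz and (\ref{eq-bessel}), each average on the right has modulus at most $\theta_B(a)^{1/2}$. The sets $B$ with $|B|<|S|/k^2$ contribute at most $|S|^3/k$ in total. For each other $B$, Theorem~\ref{thm-main1} gives $\sum_{a\in S}\theta_B(a)^{1/2}\le2k^{-\kappa/2}|S|$. Hence $\E_cT_c\le3k^{-\kappa/2}|S|^3$.

Let $\Delta_c$ be the matrix $\Phi_c^*\Phi_c-I$ restricted to $S\times S$. By Markov's inequality, all but at most $k^{1-\eta}$ cosets satisfy
\[
\|\Delta_c\x\|\le k^{-3\eta}|S|^{1/2}\|\x\|_\infty\qquad\text{for all }\x\in\C^S.
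\]
This proves the first assertion. The little Grothendieck theorem~\cite[Section 5]{Pi} then gives a probability vector $(w_a)_{a\in S}$ such that $\|\Delta_c\x\|^2\le2k^{-6\eta}|S|\sum_aw_a|x_a|^2$ for all $\x$. Take $S_c:=\{a:w_a\le k^\eta/|S|\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-small}]
Take two different multisets of $t$ complex $m$-th roots of unity. Since $m$ is prime, their sums differ. The difference has norm at most $(2t)^m$, and so this norm has $O_t(m)$ prime factors. Exclude all these primes. Then a sum of $t$ elements of a coset $C$ determines its summands up to order.

Let $S$ be the support of $\x$, and consider the bipartite graph on two copies of $S$ defined by $a-b\in C$. We count walks as in~\cite{SSZ}. Suppose a subgraph has minimum degree $D>t$. Then at least $(D-t)^t$ walks of length $t$ with distinct labels $a-b$ start at any one of its vertices. The endpoint determines the alternating sum of the labels, and hence the sets of labels in odd and in even positions. So $(D-t)^t\le t!\,K$, which gives $D\le D_0:=2tK^{1/t}$.

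We can therefore orient the graph so that all out-degrees are at most $D_0$. By Cauchy--Schwarz, $|q_C(\x)|^2\le2D_0\|\x\|^2\sum_{v\to w}|x_w|^2$. Each pair $(a,b)$ belongs to at most one coset, so $\sum_C|q_C(\x)|^2\le4D_0K\|\x\|^4$. Now apply (\ref{eq-var}).
\end{proof}

\subsection{Two key lemmas}
The first lemma counts projectively equivalent tuples. Its exponent is best possible, as an arithmetic progression shows. For earlier bounds on M\"obius maps with many incidences, see~\cite{ST} over $\C$ and~\cite{Bo,WW} over $\F_p$.

\begin{lemma}\label{lem-mob}
There is an absolute even integer $r\ge10$ such that, for large $p$ and $p^{1/3}\le|B|\le p^{1/2}$, the number of pairs of $\mathrm{PGL}_2(\F_p)$-equivalent $r$-tuples of distinct elements of $B$ is $O(|B|^{r+1})$.
\end{lemma}

\begin{proof}
Put $Q=|B|$ and $m_\gamma=|B\cap\gamma^{-1}B|$. Call $\gamma\in\mathrm{PGL}_2(\F_p)$ {\it $\alpha$-rich} if $m_\gamma\ge\alpha Q$. A {\it pencil} is a set of maps that agree at some point $u\in\PP^1(\F_{p^2})$.

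{\it Step 1: for $\alpha\ge Q^{-1/4}$, a pencil contains $O(Q\alpha^{-4})$ maps that are $\alpha$-rich.}
If $u\in\PP^1(\F_p)$, move $u$ and its image to infinity. The maps become lines, each with at least $\alpha Q-1$ points in a Cartesian product, and Theorem~\ref{thm-sz} applies. Otherwise the maps also agree at the conjugate of $u$. Their graphs over $\F_p$ are then disjoint, so there are at most $Q/\alpha$ of them.

{\it Step 2: for some absolute $0<\tau\le1/100$, every set $\Gamma$ of at least $Q$ maps that are $Q^{-\tau}$-rich contains a pencil of size at least $|\Gamma|^{0.99}$.}
After composing with a dilation $\omega$, at least half of $\Gamma$ lies in $\mathrm{PSL}_2(\F_p)$. Lift these maps to $\mathrm{SL}_2(\F_p)$, and apply Theorem~\ref{thm-bo} with $A=B\cup\omega B$ and $\varepsilon=1/200$. For small $\tau$ its conclusion fails. So a coset of a proper subgroup contains $(|\Gamma|/2)^{0.995}$ of the lifts, and Dickson's classification gives the pencil.

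Steps 1 and 2 show that at most $Q^{1.1}$ maps are $Q^{-\tau}$-rich.

{\it Step 3: for $\alpha\ge2Q^{-\tau/2}$, the set $\Gamma$ of $\alpha$-rich maps has size $O(Q\alpha^{-8})$.}
Assume $|\Gamma|\ge2Q$. For as long as possible, remove from $\Gamma$ blocks of at least $Q^{2/3}$ maps that agree at two points of $\PP^1(\F_{p^2})$ (type 2). Then use Step 2 to remove pencils of size at least $Q^{0.99}$ (type 1) until fewer than $Q$ maps remain. The two points or one point defining a block form its {\it base}. Keep only the blocks of one type, chosen so that they cover at least $|\Gamma|/4$ maps.

Let $P,P'$ be blocks with different bases, and let $u$ lie in the base of $P'$ but not that of $P$. For $(\gamma,\gamma')\in P\times P'$, the map $\gamma'\gamma^{-1}$ determines $\gamma(u)$. This determines $\gamma$ in type 2, and leaves fewer than $Q^{2/3}$ choices in type 1. In both cases a given map arises from at most $Q^{-1.3}|P||P'|$ pairs. So $\gamma'\gamma^{-1}$ is $Q^{-\tau}$-rich for a proportion at most $Q^{-0.2}\le\alpha^2/4$ of $P\times P'$.

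On the other hand, apply Cauchy--Schwarz to the sets $B\cap\gamma^{-1}B$. It shows that $\gamma'\gamma^{-1}$ is $(\alpha^2/2)$-rich, and hence $Q^{-\tau}$-rich, for a proportion at least $\alpha^2/2$ of all pairs of retained maps. So a proportion at least $\alpha^2/4$ of these maps lie in blocks with a common base $U$. Repeat the argument for the inverses of those blocks. We obtain $\gg\alpha^4|\Gamma|$ maps that send $U$ onto one and the same set. They lie in at most two pencils, and Step 1 gives the claim.

{\it Step 4.} The number in the lemma is $\sum_\gamma m_\gamma(m_\gamma-1)\cdots(m_\gamma-r+1)$. Fix an even $r\ge3+4/\tau$. By Step 3 and a dyadic decomposition, the $2Q^{-\tau/2}$-rich maps contribute $O(Q^{r+1})$. Since $\sum_\gamma m_\gamma(m_\gamma-1)(m_\gamma-2)\le Q^6$, the other maps contribute at most $(2Q^{1-\tau/2})^{r-3}Q^6=O(Q^{r+1})$.
\end{proof}

Fix this $r$, and put $d:=r-3$ and $\rho:=(r-1)/2$. Let $\cM$ be the $d$-dimensional variety of tuples $\lambda=(\lambda_1,\dots,\lambda_r)$ of distinct points of $\PP^1$ with $(\lambda_1,\lambda_2,\lambda_3)=(\infty,0,1)$. Let $\cX$ be the set of tuples $\vec\chi=(\chi_1,\dots,\chi_r)$ of non-trivial characters whose product is trivial. Then $|\cX|\le k^{r-1}$. Define
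\[
J_{\vec\chi}(\lambda):=\sum_{y\in\F_p}\prod_{i=2}^r\chi_i(y-\lambda_i).
\]
The second lemma gives square-root cancellation, on average, in all variables of a long product of these sums.

\begin{lemma}\label{lem-mom}
If $k^{(r-1)(n-d)}\ge p^d$ and $p$ is large in terms of $n$, then
\[
\sum_{\vec\chi_1,\dots,\vec\chi_n\in\cX}\ \Bigl|\sum_{\lambda\in\cM(\F_p)}\prod_{l=1}^nJ_{\vec\chi_l}(\lambda)\Bigr|\ll_nk^{(r-1)n}p^{(n+d)/2}.
\]
\end{lemma}

\begin{proof}
Let $X$ be the hyperplane complement of all $(\lambda,y_1,\dots,y_n)$ with $\lambda\in\cM$ and $y_l\ne\lambda_i$ for all $l,i$. Let $\T:=(\C^*)^{r-1}$, and let $u:X\to\T^n$ have coordinates $y_l-\lambda_i$ for $i\ge2$. The inner sum is a character sum over $X(\F_p)$ as in Proposition~\ref{prop-jump}.

Let $j\ge1$, and let $V$ be a component of $V^{n+d+j}$ containing a point $z$ with no coordinate equal to $1$. We shall prove
\begin{equation}\label{eq-codim}
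\operatorname{codim}V\ge\frac{\rho j}{d}(n-d).
\end{equation}
This suffices. Indeed, $V$ has at most $k^{\dim V}\le k^{(r-1)n}p^{-j/2}$ points of order dividing $k$, and there are $O_n(1)$ such components. The rest of the proof takes place over $\C$.

{\it Step 1: a large fibre product.}
There is a subtorus $\cS\subset\T^n$ with $\dim\cS=\operatorname{codim}V$ such that $V$ consists of the twists of $\cL_z$ by the rank one local systems on $\T^n/\cS$. Choose a maximal set $L_0\subset\{1,\dots,n\}$, possibly empty, with $\dim(\cS\cap\T^{L_0})\ge\rho|L_0|$. Let $L$ be its complement and $\cS_L$ the projection of $\cS$ to $\T^L$. Then
\begin{equation}\label{eq-max}
\dim\cS\ge\rho|L_0|+\dim\cS_L,\qquad\dim(\cS_L\cap\T^{L'})\le\rho|L'|\quad(L'\subset L).
\end{equation}

Let $\pi:X\to X_L$ forget the $y_l$ with $l\in L_0$. Its fibres are products of punctured lines, and $\cL_z$ is non-trivial on each of these lines. So $R\pi_!\cL_z$ is a single sheaf $\mathcal F$ in degree $|L_0|$. Let $f:X_L\to T:=\T^L/\cS_L$ be induced by $u$. Since $V\subset V^{n+d+j}$, we have $H_c^{|L|+d+j}(X_L,\mathcal F\otimes f^*\cL)\neq0$ for every rank one local system $\cL$ on $T$. By Proposition~\ref{prop-gv}, $X_L\times_TX_L$ has a component $Z$ of dimension at least $|L|+d+j$.

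Let the image of $Z$ in $\cM\times\cM$ have dimension $d+e$, so that $e\le d$. Fix a general point $(\lambda,\lambda')$ of this image. Let $P$ be the surface of pairs $(y,y')$ with $y\ne\lambda_i$ and $y'\ne\lambda_i'$ for all $i$, and define
\[
v:P\to\T,\qquad v(y,y'):=\Bigl(\frac{y-\lambda_i}{y'-\lambda_i'}\Bigr)_{2\le i\le r}.
\]
A component of the fibre of $Z$ is an irreducible variety $Y\subset P^L$ with
\begin{equation}\label{eq-Y}
\dim Y\ge|L|+j-e,\qquad v(Y)\subset\cS_L,
\end{equation}
where $v$ acts on each factor.

{\it Step 2: special curves.}
The {\it rank} of an irreducible subvariety of $P$ is the rank of the multiplicative group generated on it by the coordinates of $v$, modulo constants. So $P$ has rank $r-1=2\rho$. Call an irreducible curve {\it special} if its rank $s$ is less than $r/2$. We claim that there are finitely many special curves, and that each has $s\ge e$.

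On a special curve both $y$ and $y'$ are non-constant, since otherwise the rank is $r-1$. On its smooth projective model put $D_i=y^*(\lambda_i)$ and $D'_i=y'^*(\lambda'_i)$ for $1\le i\le r$. The space
\[
\Lambda:=\Bigl\{m\in\mathbb Q^r:\sum_im_i=0,\ \sum_im_iD_i=\sum_im_iD_i'\Bigr\}
\]
has dimension $r-1-s>0$. Regard the $m_i$ as linear forms on $\Lambda$, and group the non-zero ones into classes of positive multiples. They span the dual of $\Lambda$ and sum to zero, so there are at least $r-s\ge r/2+1$ classes. Hence at least two classes consist of a single index.

The $D_i$ have disjoint supports, and so do the $D'_i$. Therefore, if $m_i\neq0$, each point of $D_i$ lies in some $D'_{i'}$ with $i'$ in the class of $i$, and vice versa. When this class is $\{i\}$, comparing multiplicities gives $D_i=D'_i$. Two such indices give M\"obius functions of $y$ and of $y'$ with the same divisor. So the curve is the graph of a M\"obius map $\gamma$.

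This map sends at least $r-s\ge3$ of the $\lambda_i$ into $\{\lambda'_1,\dots,\lambda'_r\}$, which leaves finitely many possibilities for $\gamma$. The pairs $(\lambda,\lambda')$ that admit such a map form a set of dimension at most $d+s$. Our pair is a general point of a variety of dimension $d+e$, so $s\ge e$. The claim follows.

{\it Step 3: counting dimensions.}
Let $L_1$ be the set of $l\in L$ for which the $l$-th projection of $Y$ lies in a special curve. Put $L_2=L\setminus L_1$, and order $L$ with $L_1$ first. Let $Y_l$ be the closure of the projection of $Y$ to the factors up to $l$. Fix a general point of $Y$, and let $F_l\subset P$ be the component through that point of the fibre of $Y_l$ over the earlier factors. Then $\sum_l\dim F_l=\dim Y$.

Let $s_l$ be the dimension of the group
\[
\{t_l: t\in\cS_L,\ t_{l'}=1\text{ for all }l'<l\}\subset\T .
\]
By (\ref{eq-Y}), $v(F_l)$ lies in a coset of this group, so $F_l$ has rank at most $s_l$. Also $\sum_{l\in L}s_l=\dim\cS_L$, and $\sum_{l\in L_2}s_l=\dim(\cS_L\cap\T^{L_2})\le\rho|L_2|$ by (\ref{eq-max}).

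For $l\in L_2$, the variety $F_l$ is a point, a non-special curve, or $P$. In each case $s_l\ge\rho\dim F_l$. Hence $\sum_{l\in L_2}\dim F_l\le|L_2|$. For $l\in L_1$, it is a point or a special curve. Thus $\dim Y\le|L|$, and (\ref{eq-Y}) gives $j\le e\le d$.

Special curves therefore have rank at least $j$. Since $\rho\le d$ and $j\le d$, we get $s_l\ge(\rho j/d)\dim F_l$ for every $l\in L$. Finally $\dim Y\ge|L|-d$ by (\ref{eq-Y}), so (\ref{eq-max}) gives
\[
\dim\cS\ge\rho|L_0|+\frac{\rho j}{d}(|L|-d)\ge\frac{\rho j}d(n-d).
\]
This is (\ref{eq-codim}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main1}}
\begin{proof}[Proof of Theorem~\ref{thm-main1}]
Take $\varepsilon_0=1/(6r^2)$, $\kappa=1/(2r^2)$ and $\sigma=1+1/d$. Then $|B|\ge p^{1/3}$. For a coset $C$, the function $f_C:=k^{-1}\sum_{\chi\ne1}\overline\chi(C)\chi$ equals $1_C-k^{-1}1_{\F_p^*}$. Put
\[
\Theta:=\sum_{x\in\F_p}\sum_C\Bigl(\frac1{|B|}\sum_{b\in B}f_C(x-b)\Bigr)^r.
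\]
All terms are non-negative, and each $x$ with $\theta_B(x)\ge k^{-\kappa}$ contributes at least $(k^{-\kappa}/2)^r$. Since $\sigma-r\kappa>1+\kappa$, it suffices to prove
\begin{equation}\label{eq-goal}
\Theta\ll p^{1/2}k^{-\sigma}.
\end{equation}
Implied constants may depend on $\varepsilon_1$.

Expanding the power shows that $\Theta$ is the average over $b\in B^r$ of
\[
W(b):=k^{1-r}\sum_{\vec\chi\in\cX}\sum_{x\in\F_p}\prod_{i=1}^r\chi_i(x-b_i).
\]
If some entry of $b$ occurs only once, then $|W(b)|\le r\sqrt p$ by Weil's bound. The other tuples form a proportion $O(|B|^{-r/2})$ and have $|W(b)|\le p$. Altogether, tuples with a repeated entry contribute $O(\sqrt p/|B|+p|B|^{-r/2})=O(p^{1/6})$ to $\Theta$.

Suppose that $b$ has distinct entries. Let $\gamma$ be the M\"obius map sending $(b_1,b_2,b_3)$ to $(\infty,0,1)$, and call $\lambda:=\gamma(b)\in\cM(\F_p)$ the {\it shape} of $b$. With $y=\gamma(x)$ we have $(x-b_i)/(x-b_1)=s_i(y-\lambda_i)$ for $i\ge2$, where $s_i\in\F_p^*$ depends only on $b$. Since the product of the $\chi_i$ is trivial,
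\[
W(b)=W_s(\lambda)+O(1),\qquad W_s(\lambda):=k^{1-r}\sum_{\vec\chi\in\cX}J_{\vec\chi}(\lambda)\prod_{i=2}^r\chi_i(s_i).
\]
The error comes from $y=\gamma(\infty)$. Each function $W_s$ is real, and there are at most $k^{r-1}$ of them.

Let $\mathcal E$ be the set of shapes with $\max_s|W_s(\lambda)|\ge p^{1/2}k^{-\sigma}$. Let $n$ be the least even integer with $k^{(r-1)(n-d)}\ge p^d$. Then $n$ is bounded in terms of $\varepsilon_1$, and $k^n\le k^{r-1}p^{d/(r-1)}$. Lemma~\ref{lem-mom} gives $\sum_\lambda W_s(\lambda)^n\ll p^{(n+d)/2}$ for each $s$. Since $\sigma\le2$ and $\sigma d=r-2$, it follows that
\[
|\mathcal E|\ll k^{r-1+\sigma n}p^{d/2}\le k^{3(r-1)}p^{d/2+1-1/(r-1)}.
\]
Let $\nu(\lambda)$ be the proportion of $b\in B^r$ with shape $\lambda$. By Lemma~\ref{lem-mob},
\[
\sum_\lambda\nu(\lambda)^2\ll|B|^{1-r}\le k^{3(r-1)}p^{-d/2-1}.
\]
Cauchy--Schwarz and $p\ge k^{6r^2}$ now give
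\[
\Bigl(\sum_{\lambda\in\mathcal E}\nu(\lambda)\Bigr)^2\ll k^{6(r-1)}p^{-1/(r-1)}\le k^{-6}.
\]
So the tuples with shape in $\mathcal E$ contribute $O(p^{1/2}k^{-3})$ to $\Theta$, by Weil's bound. Those with shape outside $\mathcal E$ contribute $O(p^{1/2}k^{-\sigma})$. This proves (\ref{eq-goal}).
\end{proof}

\end{document}
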